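# Cramér–Rao efficient estimation of well-conditioned sparse graphical models in high dimension

Claude

*Autonomous unpublished manuscript*

This note shows that the Cramér–Rao bound of a sparse, well-conditioned graphical model can be approached in polynomial time, for all linear functionals at once, with far fewer samples than variables. The starting point is the program

$$\min L(x)\quad\text{subject to}\quad \|x\|_0\le k. \tag{1}$$

Nguyen, Chin and Tran [1] extended CoSaMP to (1), with graphical model selection and sparse covariance estimation as the intended applications.

A Gaussian graph can already be found by least squares at each vertex. The reason to use the likelihood as the loss is efficiency: in fixed dimension, refitting it on the correct support gives the smallest asymptotic variance. This fails when the number of variables $p$ exceeds the sample size $n$. Even for independent standard variables, the trace of the refitted precision matrix has bias $2p/(n-2)$, while the optimal standard deviation is $\sqrt{2p/n}$. On a general graph the refit has no closed form from which to remove the bias.

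We give a replacement for the refitting step. For a Gaussian model with bounded spectrum on a known graph of maximum degree $d$, and for $n\ge Cd$, it is exactly unbiased. Its entire covariance is within a factor $1+O(d/n)$ of the Cramér–Rao bound, **with no condition on $p$**. The order $d/n$ is optimal for unbiased estimators on every graph. For bounded-degree Ising models with bounded parameters and a spectral gap, a similar construction comes within a factor $1+\varepsilon$ of the bound from $O(\log p)$ samples. If the edges are strong enough to be detected, the graph can be selected greedily.

Let $G$ be a graph on $\{1,\dots,p\}$ with degrees $d_i\le d$, where $d\ge1$. Write $N_i$ for the neighbors of $i$ and $A_i=N_i\cup\{i\}$. Let $\mathcal S$ be the space of symmetric matrices supported on the diagonal and the edges, and let $P$ be the orthogonal projection onto $\mathcal S$. We observe $n$ independent rows from $N(0,\Sigma)$, where

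$$\Theta=\Sigma^{-1}\in\mathcal S,\qquad \kappa^{-1}I\preceq\Theta\preceq\kappa I. \tag{2}$$

Matrix columns carry a single subscript. In the Gaussian statements, $C$ denotes constants depending only on $\kappa$.

Fix a $C^3$ piecewise polynomial $\varphi:\mathbb R\to[1/(2\kappa),2\kappa]$ such that $\varphi(x)=x$ on $[1/\kappa,\kappa]$ and $\varphi-1$ has compact support. It acts on symmetric matrices through their eigenvalues. The estimator uses only eigendecompositions and linear systems.

> 1. Split the data into two halves of $m=\lfloor n/2\rfloor$ rows.
> 2. **for** each half $X$, with $S=X^\top X/m$, **do**
> 3. &emsp;For each $i$, find $u_i$ supported on $A_i$ with $(Su_i-e_i)_{A_i}=0$.
> 4. &emsp;Set $U_i=\big(1-\frac{d_i+2}{m}\big)u_i$ and $Z_i=Su_i-e_i$.
> 5. **for** each half, with $U'$ taken from the other half, **do**
> 6. &emsp;$K=\varphi\big((U'+U'^\top)/2\big)$
> 7. &emsp;$T=$ symmetric part of $U-KZ$
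> 8. &emsp;$Y=\operatorname{argmin}_{Y\in\mathcal S}\|K^{-1/2}(Y-T)K^{-1/2}\|_F$
> 9. **Output:** the average $\widehat\Theta$ of the two matrices $Y$.
>
> **Algorithm 1:** Unbiased refitting

Two definitions are needed to state the guarantees.

**Definition 1 (Cramér–Rao variance).** For nonzero $B\in\mathcal S$, put

$$v(B)=\max_{\Delta\in\mathcal S\setminus\{0\}}\frac{2\langle B,\Delta\rangle^2}{\operatorname{tr}(\Sigma\Delta\Sigma\Delta)}.$$

Every unbiased estimator of $\langle B,\Theta\rangle$ has variance at least $v(B)/n$. Let $\hat v(B)$ be the same expression with $\Sigma$ replaced by $K^{-1}$, for either matrix $K$ of Algorithm 1.

The Ising model on $G$ is the law on $\{\pm1\}^p$ proportional to $\exp\langle\theta,\chi(x)\rangle$. Here $\chi(x)$ lists the $x_i$ and the products $x_ix_j$ over edges. Its Fisher information is $\mathcal I=\operatorname{Cov}(\chi)$.

**Definition 2 (Spectral gap).** Let $D_if=f-\mathbb E[f\mid x_{-i}]$. The Ising model has spectral gap $\gamma>0$ if $\gamma\operatorname{Var}f\le\sum_i\mathbb E(D_if)^2$ for all $f$.

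**Theorem 1.** *Assume (2) and $n\ge Cd$. For every $p$, the estimator $\widehat\Theta$ is unbiased, and for every nonzero $B\in\mathcal S$,*

$$\frac{v(B)}n\le\operatorname{Var}\langle B,\widehat\Theta\rangle\le\Big(1+\frac{Cd}n\Big)\frac{v(B)}n. \tag{3}$$

*Moreover, with $\Phi$ the standard normal distribution function,*

$$\sup_t\left|\mathbb P\left(\frac{\sqrt n\,\langle B,\widehat\Theta-\Theta\rangle}{\sqrt{\hat v(B)}}\le t\right)-\Phi(t)\right|\le C\Big(\frac dn\Big)^{1/3}. \tag{4}$$

**Theorem 2.** *Let $G$ be any graph with a vertex $i$ of degree $d$, and let $n\ge5$ and $B=e_ie_i^\top$. At $\Theta=I$, every unbiased estimator of $\langle B,\Theta\rangle$ has variance at least $\big(1+\frac{d+4}n\big)v(B)/n$.*

**Theorem 3.** *Fix $\varepsilon,d,\omega,\gamma>0$. There are a constant $C$ and a polynomial-time estimator $\hat\theta$ with the following property. For every Ising model on a known graph of maximum degree at most $d$, with $\|\theta\|_\infty\le\omega$ and spectral gap $\gamma$, and for $n\ge C\log(2p)$ independent samples,*

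$$\mathbb E\,(\hat\theta-\theta)(\hat\theta-\theta)^\top\preceq\frac{1+\varepsilon}{n}\,\mathcal I^{-1}. \tag{5}$$

Greedy selection removes the need to know the graph.

**Corollary 1.** *Suppose that $G$ is unknown.*

*(a) Assume (2), $n\ge Cd\log(np)$, and $|\Theta_{ij}|\ge C\sqrt{\log(np)/n}$ on every edge. Then a polynomial-time estimator satisfies (4).*

*(b) In Theorem 3, assume also that $|\theta_{ij}|\ge\theta_{\min}>0$ on every edge. Then a polynomial-time estimator satisfies (5), with $C$ depending also on $\theta_{\min}$.*

**Remark.**

1) Normal approximation of likelihood estimators in growing dimension is known when the number of parameters is much smaller than $n$ [2, 3]. For $p\gg n$, the likelihood analyses in [4, 5] give rates and support recovery, under $n\gtrsim d^2\log p$ and $\ell_\infty$ operator norm conditions. Unbiased minimum variance estimators are explicit on decomposable graphs [6]. On other graphs, local estimators and their combinations are studied in [7, 8]. We know of no earlier guarantee of efficiency for all linear functionals on general graphs with $p\gg n$.

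2) The entrywise estimators of [9, 10] need $d=o(\sqrt n/\log p)$ and have asymptotic variance $\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2$. They require no minimum edge strength, so they address a different problem. Their variance is that of the complete graph. It exceeds the corresponding $v(B)$ unless $\Theta B\Theta\in\mathcal S$. Corollary 1(a) attains $v(B)$, allows $d$ up to order $n/\log(np)$, and permits $B$ to involve every edge.

3) Line 7 has the form of the de-biasing step in [10]. Line 8 is Anderson's generalized least squares [11], and exchanging the two halves is cross-fitting [12]. The Ising estimator is a form of Berkson's minimum logit chi-square [13]. The new point is that the error attached to each vertex is centered given all other variables, exactly or up to an exponentially small term. This prevents the errors from accumulating.

4) Theorem 1 also holds for sparse covariance estimation, where $\Sigma\in\mathcal S$ has bounded spectrum and the roles of $\Sigma$ and $\Theta$ are exchanged. Take $T=S$ and $K=\varphi(PS')$. This case is easier because $S$ is already unbiased, and the proof below applies with the terms $R$ and $Z$ absent.

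The proof of Theorem 1 uses three lemmas, and that of Theorem 3 uses two more. All five are proved at the end. In the first three, $X$ is one half of the data, $X_{-i}$ is $X$ without column $i$, and $W=S-\Sigma$. The first is a relative of the standard $L^2$ bound for the Gaussian divergence operator.

**Lemma 1.** *Let $F_1,\dots,F_p$ be functions of $X$ in the Gaussian Sobolev space $W^{1,2}$ with $\mathbb E[F_i\mid X_{-i}]=0$. Then*

$$\mathbb E\Big(\sum_iF_i\Big)^2\le\kappa^3\sum_i\mathbb E\|\nabla F_i\|_F^2.$$

**Lemma 2.** *Let $m\ge Cd$. Then $\mathbb EU=\Theta$ and $\mathbb EZ=0$ for every positive definite $\Theta\in\mathcal S$. Put $R=U-\Theta Z-\Theta+\Theta W\Theta$. Under (2), every fixed $p\times p$ matrix $M$ satisfies*

$$\|\langle M,U-\Theta\rangle\|_{L^2}+\|\langle M,Z\rangle\|_{L^2}\le\frac{C\|M\|_F}{\sqrt m},\qquad \|\langle M,R\rangle\|_{L^2}\le\frac{C\sqrt d\,\|M\|_F}{m}.$$

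**Lemma 3.** *Under (2) and $m\ge Cd$, every fixed matrix $M$ satisfies $\mathbb E\|(K-\Theta)M\|_F^2\le Cd\|M\|_F^2/m$.*

For the Ising model, fix a radius $r\ge1$. An index $\alpha=(i,z)$ consists of a vertex $i$ and a configuration $z$ on the other vertices within distance $r$ of $i$. Let $\mathbf 1_\alpha^\pm$ indicate that this configuration occurs and $x_i=\pm1$, and let $\pi_\alpha^\pm=\mathbb E\mathbf 1_\alpha^\pm$. Define the known matrix $A$, the vector $\psi$ and its covariance $V$ by

$$(A\theta)_\alpha=2\Big(\theta_i+\sum_{j\in N_i}\theta_{ij}z_j\Big)=\log\frac{\pi^+_\alpha}{\pi^-_\alpha},\qquad \psi_\alpha=\frac{\mathbf 1^+_\alpha}{\pi_\alpha^+}-\frac{\mathbf 1^-_\alpha}{\pi_\alpha^-},\qquad V=\mathbb E\psi\psi^\top.$$

Given $m$ samples, let $n_\alpha^\pm$ be the two counts and $\bar\psi$ the sample mean of $\psi$. Put

$$y_\alpha=\mathsf h(n_\alpha^+)-\mathsf h(n_\alpha^-),\qquad \mathsf h(s)=\sum_{j=1}^s\frac1j,\qquad \mathsf h(0)=0.$$

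The next two lemmas assume the hypotheses of Theorem 3 on the model, and their constants may depend on $d,\omega,\gamma$.

**Lemma 4.** *For every $\eta>0$ there are $r$ and $C$ such that, for every $b$, some $w$ satisfies*

$$A^\top w=b,\qquad\|w\|\le C\|b\|,\qquad w^\top Vw\le(1+\eta)\,b^\top\mathcal I^{-1}b.$$

*Also $\|b\|^2\le C\,b^\top\mathcal I^{-1}b$.*

**Lemma 5.** *For every $r$ there is $C$ such that, if $m\ge C\log(2p)$, every fixed $w$ satisfies*

$$\|w^\top(y-A\theta-\bar\psi)\|_{L^2}\le C\|w\|/m.$$

**Proof of Theorem 1.** We may take $n=2m$, since discarding a sample costs a factor $1+O(1/n)$. The matrix $K$ is independent of $(U,Z)$, and line 8 is a linear projection that fixes $\Theta$. By Lemma 2, $\widehat\Theta$ is therefore unbiased at every positive definite $\Theta\in\mathcal S$.

The map $H\mapsto P(K^{-1}HK^{-1})$ is positive definite on $\mathcal S$, with eigenvalues between $1/C$ and $C$. Hence there is a unique symmetric $M_K$ with

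$$PM_K=B,\qquad KM_KK\in\mathcal S,$$

and $\|M_K\|_F\le C\|B\|_F$. The normal equations of line 8 give $\langle M_K,Y-T\rangle=0$, so $\langle B,Y\rangle=\langle M_K,T\rangle$.

Write $M=M_\Theta$ and $H=\Theta M\Theta\in\mathcal S$. For $\Delta\in\mathcal S$ we have $\langle B,\Delta\rangle=\langle M,\Delta\rangle$. The Cauchy–Schwarz inequality, with equality at $\Delta=H$, gives

$$v(B)=2\langle M,\Theta M\Theta\rangle=2\langle B,H\rangle\ge\|B\|_F^2/C.$$

The difference $J=M_K-M$ is orthogonal to $\mathcal S$, so

$$\langle J,KJK\rangle=\langle J,\Theta M\Theta-KMK\rangle.$$

Since $KMK-\Theta M\Theta=(K-\Theta)MK+\Theta M(K-\Theta)$, it follows that

$$\|J\|_F+\|(K-\Theta)M_K\|_F\le C\|(K-\Theta)M\|_F. \tag{6}$$

By the definition of $R$,

$$\langle B,Y-\Theta\rangle=-\langle H,W\rangle-\langle\Theta J\Theta,W\rangle+\langle M_K,R\rangle-\langle(K-\Theta)M_K,Z\rangle.$$

Condition on $K$. Apply Lemma 2 and the identity $\operatorname{Var}\langle E,W\rangle=\frac2m\operatorname{tr}(E\Sigma E\Sigma)$, valid for symmetric $E$. Then average over $K$ using (6) and Lemma 3. Each of the last three terms has $L^2$ norm at most $C\sqrt d\,\|B\|_F/m$.

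Let $S_n$ be the covariance matrix of the full sample. Averaging the two halves yields

$$\langle B,\widehat\Theta-\Theta\rangle=\ell+e,\qquad \ell=-\langle H,S_n-\Sigma\rangle,\qquad \mathbb E\ell^2=\frac{v(B)}n,\qquad \mathbb Ee^2\le\frac{Cd}{n}\cdot\frac{v(B)}n. \tag{7}$$

The score in the direction $H$ is $n\ell/2$. Differentiating the unbiasedness identity in that direction gives $\mathbb E[(\ell+e)\,n\ell/2]=\langle B,H\rangle=v(B)/2$. Thus $\mathbb E[e\ell]=0$, and (3) follows from (7).

For (4), the orthogonality of $J$ to $\mathcal S$ gives

$$\hat v(B)-v(B)=2\langle M_K,KMK-\Theta M\Theta\rangle.$$

By Lemma 3, $\|\hat v(B)/v(B)-1\|_{L^2}\le C\sqrt{d/n}$. The variable $\ell$ is an average of $n$ independent copies of a centered Gaussian quadratic form, and the standardized third absolute moment of such a form is bounded by an absolute constant. Apply the Berry–Esseen theorem to $\ell$. Apply Chebyshev's inequality at level $(d/n)^{1/3}$ to $e\sqrt{n/v(B)}$ and to $\hat v(B)/v(B)-1$. Together these give (4). ∎

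**Proof of Theorem 2.** Restrict to the submodel in which $\Theta$ agrees with $I$ except that $\Theta_{ii}=\tau$ and $\Theta_{ij}=\Theta_{ji}=-\beta_j$ for $j\in N_i$. Variable $i$ then has variance $1/(\tau-\|\beta\|^2)$. Each neighbor $j$ equals $\beta_j$ times variable $i$ plus independent standard noise.

For the full data matrix $X$, the pair $q=\|X_i\|^2$, $g=X_{N_i}^\top X_i$ is complete and sufficient. We have $\mathbb E[\|g\|^2/q^2\mid X_i]=\|\beta\|^2+d/q$ and $\mathbb E[(n-2)/q]=\tau-\|\beta\|^2$. Hence

$$\frac{n-2-d}{q}+\frac{\|g\|^2}{q^2}$$

is unbiased for $\tau$, and it has minimum variance by the Lehmann–Scheffé theorem. At $\Theta=I$ it is distributed as $(n-2-d+\chi^2_d)/\chi^2_n$ with independent chi-squares. Its variance is

$$\frac2{n-4}\Big(1+\frac d{n-2}\Big)\ge\frac2n\Big(1+\frac{d+4}n\Big),$$

and $v(B)=2$. ∎

**Proof of Theorem 3.** Take $\eta$ small in terms of $\varepsilon$, and take $r$ from Lemma 4. Reserve $\lceil\eta n\rceil$ samples to estimate $V$, and compute $y$ from the remaining $m$.

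All $\pi_\alpha^\pm$ exceed a known positive constant. For $\alpha=(i,z)$ we have $\mathbb E[\psi_\alpha\mid x_{-i}]=0$, so $V_{\alpha\alpha'}=0$ when the two vertices are more than $r$ apart. Estimate the other entries by empirical frequencies, truncating denominators at the known lower bound.

The resulting $\widehat V$ has boundedly many nonzero entries per row, so $\|\widehat V\|\le C$ always. For any fixed $\tau>0$, Hoeffding's inequality gives $\|\widehat V-V\|\le\tau$ outside an event of probability $Cpe^{-cn}$. With $\widehat V_+$ the positive part of $\widehat V$, set

$$\widetilde V=\widehat V_++\tau I,\qquad \hat\theta=(A^\top\widetilde V^{-1}A)^{-1}A^\top\widetilde V^{-1}y.$$

This is well defined because summing over $z$ gives $A^\top A\succeq4I$.

Fix $b$. Then $\langle b,\hat\theta-\theta\rangle=\hat w^\top(y-A\theta)$, where $\hat w$ minimizes $w^\top\widetilde Vw$ subject to $A^\top w=b$. Comparison with the vector of Lemma 4 shows that $\|\hat w\|\le C\|b\|$ always.

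When $\|\widehat V-V\|\le\tau$, we have $V\preceq\widetilde V\preceq V+3\tau I$. For $\tau$ small enough, the same comparison then gives $\hat w^\top V\hat w\le(1+2\eta)b^\top\mathcal I^{-1}b$. Since $\hat w$ is independent of $y$, Lemma 5 yields

$$\mathbb E\langle b,\hat\theta-\theta\rangle^2\le\frac{(1+2\eta)\,b^\top\mathcal I^{-1}b}{m}+\frac{C\|b\|^2}{m}\Big(pe^{-cn}+m^{-1/2}\Big).$$

This implies (5) for $n\ge C\log(2p)$. ∎

**Proof of Corollary 1.** (a) It suffices to recover $G$ with probability at least $1-1/n$ and then run Algorithm 1. We use a variant of Zhang's forward–backward greedy method [14].

Fix $i$ and write $N=N_i$. On the full data let $L(\beta)=\|X_i-X_{-i}\beta\|^2/(2n)$, and let $\beta^\Gamma$ minimize $L$ on the support $\Gamma$. Put $\rho^-=1/(2\kappa)$, $\rho^+=2\kappa$ and $\lambda=C\sqrt{\log(np)/n}$. Let $C_1$ be a large constant depending on $\kappa$. Gaussian tail bounds and a union bound show that, with the required probability, the following hold for all $i$:

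- Principal submatrices of $S_n$ of order at most $C_1d$ have spectrum in $[\rho^-,\rho^+]$.
- $\|\nabla L(\beta^N)\|_\infty\le\lambda$, and $|\beta^N_j+\Theta_{ij}/\Theta_{ii}|\le\lambda$ for $j\in N$.

A stage with threshold $t$ repeats two moves until neither applies: delete some $j\in\Gamma$ with $|\beta_j^\Gamma|\le t/(2\rho^+)$, or add some $j$ with $|\nabla_jL(\beta^\Gamma)|>t$. Let $t_0=4\rho^+\lambda/\rho^-$. Start with $\Gamma=\emptyset$ and the smallest $t=2^st_0\ge\rho^+$, where $s\ge0$ is an integer. No move applies in this first stage. Halve $t$ after each stage, ending with the stage $t=t_0$.

A deletion raises $L$ by at most $t^2/(8\rho^+)$, and an addition lowers it by at least $t^2/(2\rho^+)$. Each move therefore lowers

$$\Psi=L(\beta^\Gamma)-L(\beta^N)+\frac{t^2|\Gamma|}{4\rho^+}$$

by at least $t^2/(8\rho^+)$. While $|\Gamma|+d\le C_1d$, we have $L(\beta^\Gamma)-L(\beta^N)\ge-\lambda^2|\Gamma|/(2\rho^-)$, and so $\Psi\ge t^2|\Gamma|/(8\rho^+)$.

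At the end of a stage, $h=\beta^\Gamma-\beta^N$ satisfies

$$\rho^-\|h\|^2\le\langle\nabla L(\beta^\Gamma)-\nabla L(\beta^N),h\rangle\le t\|h_{N\setminus\Gamma}\|_1+\lambda\|h_{\Gamma\setminus N}\|_1.$$

The entries of $h_{\Gamma\setminus N}$ exceed $t/(2\rho^+)$ in size, so the last term is at most $\rho^-\|h\|^2/2$. Hence

$$\rho^-\|h\|^2\le2t\|h_{N\setminus\Gamma}\|_1. \tag{8}$$

This gives $\|h\|\le Ct\sqrt d$ and $|\Gamma|\le Cd$, and by convexity $L(\beta^\Gamma)-L(\beta^N)\le Ct^2d$. These constants do not depend on $C_1$. The next stage starts with $\Psi\le Ct^2d$, so it makes $O(d)$ moves and keeps $|\Gamma|\le Cd$. For $C_1$ large, the size restriction thus persists by induction.

At $t=t_0$, the edge strength assumption gives $|\beta_j^N|>2t_0/\rho^-$ on $N$. Then (8) forces $N\subseteq\Gamma$, hence $h=0$ and $\Gamma=N$.

(b) Under these bounds on the degree and the parameters, Bresler's polynomial-time greedy algorithm [15] recovers $G$ with probability $1-\zeta$ from $C\log(p/\zeta)$ samples. Run it, replace its output by the empty graph if some degree exceeds $d$, and apply the estimator of Theorem 3. On any graph of maximum degree at most $d$, we have $\|\hat\theta\|\le C\|y\|\le C\sqrt p\log n$. The failure event therefore adds at most $Cp^2e^{-cn}\log^2n$ to the left side of (5), which is absorbed by starting from $\varepsilon/2$. ∎

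**Proof of Lemma 1.** The orthogonal projection $D_i=I-\mathbb E[\,\cdot\mid X_{-i}]$ preserves each Wiener chaos [16, Chapter 4]. If $f$ lies in the chaos of order $q$, then $\mathbb E\operatorname{tr}(\nabla f\,\Sigma\,\nabla f^\top)=q\,\mathbb Ef^2$. Given $X_{-i}$, column $i$ has covariance $I/\Theta_{ii}$. The conditional Gaussian Poincaré inequality therefore gives

$$\sum_i\mathbb E(D_if)^2\le\kappa\,\mathbb E\|\nabla f\|_F^2\le\kappa^2q\,\mathbb Ef^2.$$

Let $F_{i,q}$ be the component of $F_i$ of order $q$, and put $f=\sum_iF_{i,q}$. Since $D_iF_{i,q}=F_{i,q}$,

$$\mathbb Ef^2=\sum_i\mathbb E[(D_if)F_{i,q}]\le\big(\kappa^2q\,\mathbb Ef^2\big)^{1/2}\Big(\sum_i\mathbb EF_{i,q}^2\Big)^{1/2}.$$

Thus $\mathbb Ef^2\le\kappa^2q\sum_i\mathbb EF_{i,q}^2$. Sum over $q$ and use $\sum_qq\,\mathbb EF_{i,q}^2\le\kappa\,\mathbb E\|\nabla F_i\|_F^2$. ∎

**Proof of Lemma 2.** Fix $i$. Write $X_i=X\beta+\xi$, where $\beta=e_i-\Theta_i/\Theta_{ii}$ is supported on $N_i$, and $\xi\sim N(0,I/\Theta_{ii})$ is independent of $X_{-i}$. Let $\hat\beta$ and $\hat\xi$ be the coefficient vector and the residual of the least squares regression of $X_i$ on $X_{N_i}$. Then

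$$u_i=\frac{m\,(e_i-\hat\beta)}{\|\hat\xi\|^2},\qquad Z_{ii}=0,\qquad Z_{ji}=\frac{X_j^\top\hat\xi}{\|\hat\xi\|^2}\quad(j\ne i).$$

Given $X_{-i}$, the vector $\hat\beta$ has mean $\beta$ and is independent of $\hat\xi$. The residual is symmetric, with $\Theta_{ii}\|\hat\xi\|^2\sim\chi^2_{m-d_i}$. Also $S\Theta_i=\Theta_{ii}X^\top\xi/m$. These facts give

$$\mathbb E[U_i\mid X_{-i}]=\Theta_i,\qquad\mathbb E[Z_i\mid X_{-i}]=0,\qquad\mathbb E[W\Theta_i\mid X_{-i}]=0. \tag{9}$$

In particular $\mathbb E[R_i\mid X_{-i}]=0$. It remains to bound gradients.

Put $\delta=(d_i+2)/m$, and let $Q$ be the inverse of $S_{A_iA_i}$ padded with zeros. Direct substitution gives

$$u_i=Qe_i,\qquad u_i-\Theta_i=-QW\Theta_i,\qquad R_i=-\delta u_i-\Theta W(u_i-\Theta_i).$$

Let $F_i=M_i^\top R_i$ and $a=\Theta M_i$. Since $\mathrm du_i=-Q(\mathrm dS)u_i$,

$$\mathrm dF_i=\big(Q(\delta M_i+Wa)\big)^\top(\mathrm dS)\,u_i+a^\top(\mathrm dS)\,QW\Theta_i.$$

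The four vectors multiplying $\mathrm dS$ lie in the fixed space $\mathbb R^{A_i}+\mathbb Ra$, which has dimension at most $d+2$. Let $\sigma$ be the operator norm of $X/\sqrt m$ on that space. From $\mathrm dS=(X^\top\mathrm dX+\mathrm dX^\top X)/m$ we obtain

$$\|\nabla F_i\|_F\le\frac{2\sigma}{\sqrt m}\Big(\|Q\|^2\big(\delta\|M_i\|+\|(Wa)_{A_i}\|\big)+\|a\|\,\|Q\|\,\|(W\Theta_i)_{A_i}\|\Big).$$

Three standard moment bounds apply.

- Since $m\ge Cd$, we have $\|\sigma\|_{L^8}\le C$.
- For any fixed vector $a$, each coordinate of $Wa$ has $L^8$ norm at most $C\|a\|/\sqrt m$. Hence $\|(Wa)_{A_i}\|$ has $L^8$ norm at most $C\|a\|\sqrt{d/m}$.
- A standard Gaussian matrix with $m\ge8$ rows and at most $m/2$ columns satisfies $\mathbb P(\sqrt m/s_{\min}\ge2et)\le t^{-m/2}$ for $t\ge1$ [17, Proposition 10.4]. Hence $\|Q\|$ has $L^8$ norm at most $C$.

Hölder's inequality now gives $\mathbb E\|\nabla F_i\|_F^2\le Cd\|M_i\|^2/m^2$. Similarly, the gradient of $M_i^\top U_i$ has norm at most $2\sigma\|Q\|^2\|M_i\|/\sqrt m$, so its second moment is at most $C\|M_i\|^2/m$.

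Both functions are square integrable and smooth outside an algebraic set of codimension at least two, so they belong to $W^{1,2}$. Lemma 1 and (9) give the bounds for $R$ and $U$. The bound for $Z$ follows from $\Theta Z=(U-\Theta)+\Theta W\Theta-R$. ∎

**Proof of Lemma 3.** Put $\bar U=(U'+U'^\top)/2\in\mathcal S$. For a fixed real vector $a$, coordinate $j$ of $(\bar U-\Theta)a$ is the inner product of $U'-\Theta$ with a fixed matrix of Frobenius norm at most $\|a_{A_j}\|$. By Lemma 2,

$$\mathbb E\|(\bar U-\Theta)a\|^2\le\frac Cm\sum_j\|a_{A_j}\|^2\le\frac{Cd}m\|a\|^2. \tag{10}$$

The same bound follows for complex $a$.

Write $\varphi(x)=1+\int g(t)e^{\mathrm itx}dt$. The smoothness of $\varphi$ gives $\int|t\,g(t)|\,dt\le C$. Since $\varphi(\Theta)=\Theta$, Duhamel's formula yields

$$(K-\Theta)a=\mathrm i\int g(t)\int_0^te^{\mathrm i(t-s)\bar U}(\bar U-\Theta)e^{\mathrm is\Theta}a\,ds\,dt.$$

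The left exponential is unitary, and $e^{\mathrm is\Theta}a$ is a deterministic vector of norm $\|a\|$. By Minkowski's inequality, (10) therefore holds with $K$ in place of $\bar U$. Sum over the columns of $M$. ∎

**Proof of Lemma 4.** In this proof $C_0$ denotes constants depending only on $d,\omega,\gamma$.

Call a sum $\sum_iF_i$ *$r$-local* if each $F_i$ depends only on the ball of radius $r$ about $i$ and satisfies $D_iF_i=F_i$. For fixed $i$, the functions $\psi_{(i,z)}$ form an orthogonal basis of such $F_i$, and each has norm at least one. An $r$-local sum thus equals $w^\top\psi$ with $\|w\|^2\le\sum_i\mathbb EF_i^2$. Differentiating $\log(\pi^+_\alpha/\pi^-_\alpha)$ in $\theta$ gives $A=\mathbb E\psi\chi^\top$, so

$$A^\top w=\mathbb E[(w^\top\psi)\chi],\qquad w^\top Vw=\mathbb E(w^\top\psi)^2.$$

At radius one, $A^\top A\succeq4I$ and $\|V\|\le C_0$. For every vector $u$ there is therefore a $1$-local sum $h_u$ with

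$$\mathbb E[h_u\chi]=u,\qquad\mathbb Eh_u^2+\sum_i\mathbb EF_i^2\le C_0\|u\|^2. \tag{11}$$

The Cauchy–Schwarz inequality applied to $\operatorname{Cov}(h_u,\langle u,\chi\rangle)=\|u\|^2$ shows that $\mathcal I\succeq I/C_0$. The spectral gap inequality applied to $\langle u,\chi\rangle$ shows that $\mathcal I\preceq C_0I$, which is the last claim of the lemma.

Let $a=\mathcal I^{-1}b$ and $f=\langle a,\chi-\mathbb E\chi\rangle$. Then $\mathbb E[f\chi]=b$ and $\mathbb Ef^2=b^\top\mathcal I^{-1}b$. We approximate $f$ by a local sum using the self-adjoint operator $\mathcal D=\sum_iD_i$.

For $j\ge1$, expand $\mathcal D^jf$ into terms $a_eD_{i_j}\cdots D_{i_1}\chi_e$, where $e$ is a vertex or an edge. The operator $D_i$ kills functions that do not depend on $x_i$, and otherwise adds at most $N_i$ to the variables involved. So each nonzero term lives on a connected set of at most $2+dj$ vertices, containing $e,i_1,\dots,i_j$. It is bounded by $2^j|a_e|$.

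Terms living on disjoint sets are orthogonal, because a term is centered given $x_{-i_j}$. At most $C_0^j$ connected sets of this size contain a given vertex, and each carries at most $(2+dj)^{j+2}$ terms. Hence each $e$ contributes at most $(C_0j)^j$ terms, and each term meets at most $(C_0j)^j$ others. Using $2|a_ea_{e'}|\le a_e^2+a_{e'}^2$, we get

$$\|\mathcal D^jf\|_{L^2}\le(C_0j)^j\|b\|.$$

The spectral measure $\nu$ of $f$ under $\mathcal D$ consequently satisfies $\int e^{2cx}d\nu\le C_0\|b\|^2$ for some $c=c(d,\omega,\gamma)>0$. By the spectral gap, $\nu$ is supported on $[\gamma,\infty)$.

Polynomials times $e^{-cx}$ are dense in the continuous functions on $[0,\infty)$ that vanish at infinity. Indeed, if a finite signed measure annihilates them, its Laplace transform has all derivatives zero at $c$, so the measure is zero. Approximate $\min(1,x/\gamma)e^{-cx}$ and subtract the constant term. For any $\delta\in(0,1)$ this produces a polynomial $q$, depending only on $\delta,c,\gamma$, with

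$$q(0)=0,\qquad|q(x)-1|\le\delta e^{cx}\quad(x\ge\gamma).$$

Thus $g=q(\mathcal D)f$ satisfies $\|g-f\|_{L^2}\le C_0\delta\|b\|$.

Writing $q(x)=x\tilde q(x)$ gives $g=\sum_iD_i\tilde q(\mathcal D)f$, which is $r$-local for $r=2\deg q+1$. Its $i$th summand is bounded by a constant times the sum of $|a_e|$ over the ball about $i$, so $\sum_i\mathbb EF_i^2\le C\|b\|^2$.

Finally, $u=\mathbb E[(f-g)\chi]$ has norm at most $C_0\delta\|b\|$. By (11), the $r$-local sum $g+h_u$ satisfies

$$\mathbb E[(g+h_u)\chi]=b,\qquad\|g+h_u\|_{L^2}\le(1+C_0\delta)\|f\|_{L^2}.$$

For $\delta$ small, its coefficient vector is the required $w$. ∎

**Proof of Lemma 5.** Let $e_\alpha=y_\alpha-(A\theta)_\alpha-\bar\psi_\alpha$. Outside an event of probability $Ce^{-cm}$, both counts are at least half their means. There, the expansion $\mathsf h(s)=\log s+\text{const}+O(1/s)$ and Taylor's formula give

$$|e_\alpha|\le C\Big(\frac1m+\sum_\pm\Big(\frac{n_\alpha^\pm}m-\pi_\alpha^\pm\Big)^2\Big).$$

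On the exceptional event $|e_\alpha|\le C\log m$. Hence $\|e_\alpha\|_{L^2}\le C/m$.

For $\alpha=(i,z)$, condition on all columns of the data except $i$. This fixes $s=n_\alpha^++n_\alpha^-$, and $n_\alpha^\pm$ is binomial with parameters $s$ and $q^\pm=\pi^\pm_\alpha/(\pi^+_\alpha+\pi^-_\alpha)$. The identity $\mathsf h(j)=\int_0^1(1-(1-t)^j)\,dt/t$ gives

$$\mathbb E[y_\alpha\mid X_{-i}]=\int_{q^-}^{q^+}\frac{1-(1-t)^s}{t}\,dt=(A\theta)_\alpha+O(e^{-cs}).$$

Since $s$ is binomial with mean at least $cm$, the variable $\mu_\alpha=\mathbb E[e_\alpha\mid X_{-i}]$ has $L^2$ norm at most $Ce^{-cm}$.

The difference $e_\alpha-\mu_\alpha$ is centered given $X_{-i}$ and depends only on the columns within distance $r$ of $i$. It is therefore orthogonal to all but boundedly many of the other differences. We conclude that

$$\|w^\top e\|_{L^2}\le C\|w\|\Big(\frac1m+\sqrt p\,e^{-cm}\Big)\le\frac{C\|w\|}m.\qquad∎$$
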